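\documentclass{tlp}

\usepackage{amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\liff}{\leftrightarrow}

\title[Decidable Completions of Confined Programs]
{Decidability of Clark's Completion Forces Monadicity for Confined Programs
with Unary Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Clark's completion of a monadic logic program is known to be a decidable
theory. We prove a converse for programs whose functional symbols are at most
unary. Call such a program confined if its local variables share no literal
with another variable, and no cycle of dependencies among its non-monadic
predicates has an odd number of negations. This covers monadic programs and
stratified programs without local variables. The completion of a confined
program is decidable if and only if it is definitionally equivalent to the
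completion of a monadic program. Otherwise it is $\Sigma_1$-complete. We also
show that the completion is $\Sigma_1$-complete for every definite program,
confined or not, that computes the order or the addition of numerals using at
most unary functional symbols.
\end{abstract}

\begin{keywords}
Clark's completion, monadic programs, undecidability, definitional equivalence
\end{keywords}

\section{Introduction}

The completion of {\em monadic} programs was studied in \cite{hay14}. It is
shown there that satisfiability modulo Clark's equational theory is decidable
in every monadic language. In particular the completion of a monadic program is
a decidable theory. Some restriction is necessary. Completion semantics is
undecidable for general programs without functional symbols \cite{hay12}, and
so is first-order reasoning about terminating recursive definitions over
datatypes \cite{murali}.

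These negative results say that some programs are undecidable. They leave open
whether the decidability theorem can be extended to well-behaved non-monadic
programs. A natural candidate is
$$le(0, y) \gets, \qquad le(s(x), s(y)) \gets le(x, y), \eqno(1)$$
whose least Herbrand model has a decidable monadic second order theory.

The main result of this note excludes all such extensions in a large class of
programs, which we call {\em confined}. Their functional symbols are at most
unary and their predicates have any arity. Over such symbols the class contains
all monadic programs and all stratified programs without local variables. We
show that the completion of a confined program is either definitionally
equivalent to the completion of a monadic program, or is $\Sigma_1$-complete.
In the second case a fixed set of additional clauses, defining only unary
predicates, makes ordinary queries undecidable. Thus, after a change of
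predicates, the algorithm of \cite{hay14} already decides every completion in
this class that can be decided. Our second result permits arbitrary local
variables. A definite program with at most unary functional symbols has a
$\Sigma_1$-complete completion whenever an existential positive formula in two
free variables has the order property. So no definite program over such symbols
computes the relation of (1) and has a decidable completion.

Deriving structure from decidability by interpreting graphs is a familiar
method in universal algebra \cite{mv}. In model theory, the expansions by unary
predicates that define arbitrary graphs are studied in \cite{bs} and \cite{bl},
and the normal form of our Proposition~\ref{basic} is a special case of mutual
algebraicity \cite{laskowski}. To prove a completion itself undecidable we
cannot add unary predicates, and much of the work goes into defining the
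vertices of a graph without them.

Section 2 fixes the terminology. In Section 3 we analyse the models of confined
programs and find a condition that makes them monadic. Section 4 shows that its
failure leads to undecidability and derives the main result. Section 5 treats
definite programs with local variables. We conclude by showing that neither
condition in the definition of a confined program can be omitted.

\section{Preliminaries}

Throughout the paper {\em languages are finite and functional symbols are at
most unary}, constants being nullary functional symbols. Predicate symbols have
any positive arity. A language is {\em monadic} if all of them are unary.

A {\em program} is a finite set of clauses $A \gets L_1, ..., L_m$, where $A$
is an atom and the $L_i$ are literals. It is {\em definite} if all the literals
are positive. A {\em query} is the existential closure of a conjunction of
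literals. Equality does not occur in programs or queries. The {\em definition}
of a predicate symbol $p$ says that $p(\bar x)$ holds if and only if it is the
head of an instance of a clause with a true body. The {\em completion}
$comp(P)$ of \cite{clark} consists of the definitions of all predicate symbols
and the theory $CET$. With $=$ read as identity, $CET$ says that functions are
injective, that distinct functional symbols have disjoint ranges, and that
$t(x) \neq x$ whenever $x$ is a proper subterm of $t(x)$. A theory is called
decidable, or $\Sigma_1$-complete, if its set of first-order consequences is.

Let $T$ and $T'$ be theories with the same functional symbols and disjoint
predicate symbols. They are {\em definitionally equivalent} if one can add to
each of them explicit first-order definitions of the predicates of the other so
that the two resulting theories are logically equivalent.

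A variable of a clause is {\em local} if it does not occur in the head. The
{\em dependency graph} has a positive (negative) edge from $p$ to $q$ if $q$
occurs in a positive (negative) body literal of a clause for $p$. A program is
{\em confined} if
\begin{itemize}
\item[(C1)] a literal that contains a local variable contains no other
variable;
\item[(C2)] the dependency graph, restricted to predicate symbols of arity at
least two, has no cycle with an odd number of negative edges.
\end{itemize}
Both conditions hold trivially for monadic programs.

By an {\em algebra} we mean a model of $CET$ in the language of the functional
symbols. An element $a$ is a {\em predecessor} of $b$ if $b = t(a)$ for a term
$t(x)$ containing $x$, possibly $x$ itself. We use the following facts from
Section 3 of \cite{hay14}. Having a common predecessor is an equivalence
relation, whose classes are called {\em components}. Hence finitely many
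elements of a component always have a common predecessor. Call a component {\em
named} if it contains a constant and {\em anonymous} otherwise. Replacing
anonymous components by any positive number of disjoint copies gives an algebra
again. For every sequence $f_1, f_2, ...$ of unary functional symbols there is
an anonymous component with elements $a_0, a_1, ...$ such that $a_{n-1} =
f_n(a_n)$ for all $n \ge 1$.

\begin{theorem}[see \cite{hay14}]
\label{monadic}
Given a monadic language and a sentence $F$ in it, possibly with equality, one
can decide whether $CET \cup \{F\}$ has a model.
\end{theorem}

A {\em bipartite graph} is a triple $(I, J, E)$, where $I$ and $J$ are disjoint
nonempty sets of {\em left} and {\em right} vertices and $E \subseteq I \times
J$. It may be infinite. We need three classical undecidability results.
\begin{itemize}
\item[(U1)] Satisfiability of two-sorted equality-free sentences in bipartite
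graphs is $\Pi_1$-complete.
\item[(U2)] There is a finite set of Wang tiles for which it is undecidable
whether a given finite row of tiles begins the bottom row of a tiling of
$\mathbb N \times \mathbb N$.
\item[(U3)] It is undecidable whether a deterministic Turing machine has an
{\em immortal} configuration, that is, one from which it never halts. The tape
may contain infinitely many non-blank symbols.
\end{itemize}
Here (U3) is the theorem of \cite{hooper}, and (U2) is the usual simulation of
a universal machine by tiles, see \cite{robinson}. Statement (U1) follows from
Kalm\'ar's corresponding theorem for one binary relation, see \cite{bgg}.
Indeed, given $r \subseteq V^2$, take left vertices $v_0, v_1$ for $v \in V$
and one more left vertex $m$. Take right vertices with the neighbourhoods
$\{v_0, v_1, m\}$ for $v \in V$, $\{v_0, w_1\}$ for $(v, w) \in r$, and $\{v_0
: v \in V\}$. Then $(V, r)$ is definable without equality, using $m$ and the
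last vertex as parameters.

\section{Models of Confined Programs}

In this section and the next $P$ is a confined program. If $y$ is a local
variable of a clause and $B(y)$ is the conjunction of the literals containing
it, we call $\exists y B(y)$ a {\em test} of $P$ and $B$ its {\em body}. By
(C1) a test is a sentence. Let $\tau$ assign truth values to the tests. Delete
the clauses that have a false test, and delete the literals with local
variables from the others. The resulting program $P_\tau$ has no local
variables.

A structure on an algebra is an assignment of truth values to the {\em atoms}
$p(\bar a)$, where $\bar a$ is a tuple of elements. An atom is {\em correct}
for $\tau$ if it is true exactly when it is the head of an instance of a clause
of $P_\tau$ with a true body. So a structure is a model of $comp(P)$ if and
only if all atoms are correct for the values that the tests take in it.

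The {\em support} of $p(\bar a)$ is the set of anonymous components that meet
$\bar a$. In an instance of a clause of $P_\tau$, the value of each variable is
a predecessor of an argument of the head. Therefore the correctness of an atom
with support $W$ depends only on atoms whose supports are subsets of $W$.

Let $W$ be a finite set of at least two anonymous components. The atoms with
support $W$ form the {\em cell} of $W$. Suppose that $\tau$ is given, together
with the values of all atoms whose supports are proper subsets of $W$. A {\em
solution} of the cell is an assignment to its atoms that makes all of them
correct. The next argument is the one used for call-consistent programs in
\cite{kunen} and \cite{sato}.

\begin{proposition}
\label{solution}
Every cell has a solution, whatever the given values are. For each $\tau$ one
can choose {\em canonical} solutions that are preserved by all isomorphisms
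preserving the given values.
\end{proposition}

\begin{proof}
The predicates in a cell have arity at least two. By (C2), each strongly
connected part of the dependency graph on these predicates splits into two
classes, so that its negative edges are exactly its edges between different
classes. Fix these splittings, and list the parts so that no edge leads to a
later part.

We assign values to the atoms of the cell one part at a time. Order the truth
values by false $<$ true for atoms of the first class, and by true $<$ false
for atoms of the second. Once the earlier parts have been assigned, the
immediate consequence operator of $P_\tau$ on the current part is monotone in
this order. Take its least fixed point. The result is a solution, and the
construction commutes with isomorphisms.
\end{proof}

Call $P$ {\em rigid} if in every model of $comp(P)$ every cell has only one
solution, relative to the values that the model gives to the tests and to the
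atoms of smaller support. The program (1) is not rigid. If $A$ and $B$ are two
components isomorphic to $\mathbb Z$, then $le$ can be chosen freely on each
diagonal of $A \times B$. Our aim in the rest of this section is to turn a
rigid program into a monadic one.

A {\em local formula} in $x$ is a Boolean combination of formulas
$$\exists v (x = t(v) \land \alpha(v)), \eqno(2)$$
where $t$ contains $v$, and $\alpha$ is an atomic formula, possibly an
equation, with no variable other than $v$. The body of a test is equivalent to
a local formula. A {\em link} is a formula $\exists v (x = t(v) \land y =
s(v))$, where $t$ and $s$ contain $v$.

For an element $a$ of a model $\cal M$ of $CET$, let ${\cal M}(a)$ be the
substructure consisting of the named components and the component of $a$. The
truth of a local formula at $a$ depends only on ${\cal M}(a)$. Conversely, the
local formulas true at $a$ determine $({\cal M}(a), a)$ up to isomorphism.
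Indeed, any finitely many elements of ${\cal M}(a)$ are values of terms at a
single predecessor $v$ of $a$. This $v$ is determined by the term $t$ with $a =
t(v)$. The formulas (2) tell which terms $t$ occur and which atomic formulas
hold at the corresponding predecessors.

\begin{proposition}
\label{basic}
If $P$ is rigid, then each $p(\bar x)$ is equivalent modulo $comp(P)$ to a
Boolean combination $\delta_p(\bar x)$ of tests, links and local formulas.
\end{proposition}

\begin{proof}
Let $\bar a$ and $\bar a'$ be tuples in models $\cal M$ and ${\cal M}'$ of
$comp(P)$ that satisfy the same tests, links and local formulas. By compactness
it suffices to show that they agree on $p$.

For each $i$ there is an isomorphism ${\cal M}(a_i) \to {\cal M}'(a_i')$ taking
$a_i$ to $a_i'$. The links tell which entries lie in the same component and how
they are obtained from a common predecessor. So these isomorphisms combine into
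an isomorphism $g$ between the algebras $\bigcup_i {\cal M}(a_i)$ and
$\bigcup_i {\cal M}'(a_i')$. It preserves the values of atoms whose support has
at most one member.

Let $W$ be a larger support in the domain of $g$, and assume that $g$ preserves
the values of atoms whose supports are proper subsets of $W$. The two models
agree on the tests. Hence the values of the cell of $g(W)$, pulled back along
$g$, form a solution of the cell of $W$. By rigidity they are its values in
$\cal M$. By induction $g$ preserves the values of all atoms.
\end{proof}

\begin{proposition}
\label{program}
If $P$ is rigid, then $comp(P)$ is definitionally equivalent to the completion
of a monadic program.
\end{proposition}

\begin{proof}
Let $\theta_1(x), ..., \theta_m(x)$ list the tests (with $x$ as a dummy
variable), their bodies, and the local formulas used in the $\delta_p$. Take
new unary predicate symbols $q_1, ..., q_m$. For a model $\cal M$ of $comp(P)$,
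let ${\cal M}^*$ have the same algebra and interpret $q_l$ by $\theta_l$.
Replacing $\theta_l$ by $q_l$ in $\delta_p$ gives a definition of $p$ in ${\cal
M}^*$. So the structures ${\cal M}^*$ are the models of a monadic theory $T$
that is definitionally equivalent to $comp(P)$. Besides $CET$, it says that the
predicates so defined satisfy $comp(P)$ and $\forall x (q_l(x) \liff
\theta_l(x))$.

We look for simpler axioms. Let $\Theta$ consist of the sentences
$$\forall x (q_l(x) \liff \exists y\, q_{l'}(y)),$$
where $\theta_l$ is a test with body $\theta_{l'}$. Let $\Gamma$ consist of all
consequences of $T$ of the form $\forall x \beta(x)$ with $\beta$ local. We
claim that $T$ is equivalent to $CET \cup \Theta \cup \Gamma$. Clearly it
implies this set.

Let $\cal N$ be a model of $CET \cup \Theta \cup \Gamma$. By $\Theta$ the
predicates standing for tests are constant on $\cal N$, and so give an
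assignment $\tau$. Choose one element $a$ in each component. By $\Gamma$, every
local formula true at $a$ is satisfiable in a model of $T$. By compactness they
are all satisfied by one element of a structure ${\cal M}_a^*$, where ${\cal
M}_a \models comp(P)$. We can therefore identify ${\cal N}(a)$ with ${\cal
M}_a^*(a)$. The tests take the values $\tau$ in every ${\cal M}_a$. The
formulas $\delta_p$ show that all the ${\cal M}_a$ agree on atoms with empty
support.

On the algebra of $\cal N$, give the atoms over ${\cal N}(a)$ their values in
${\cal M}_a$. Then fill in the cells by Proposition~\ref{solution}, in order of
increasing size of support. In the resulting structure $\cal M$ all atoms are
correct for $\tau$. Each local $\theta_l$ defines $q_l^{\cal N}$ in $\cal M$,
because ${\cal M}(a) = {\cal M}_a(a)$. This applies to the bodies of the tests,
so by $\Theta$ the tests take the values $\tau$ in $\cal M$. Thus ${\cal M}
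\models comp(P)$ and ${\cal N} = {\cal M}^*$. This proves the claim.

Since $T$ is finitely axiomatised over $CET$, compactness lets us replace
$\Gamma$ by one of its members $\forall x \beta(x)$. Form a monadic program
$P'$ as follows.
\begin{itemize}
\item If $\theta_l$ is a test with body $\theta_{l'}$, include $q_l(x) \gets
q_{l'}(y)$. For the other $l$ include $q_l(x) \gets q_l(x)$.
\item For each formula (2) in $\beta$, take a new predicate symbol $r$. If
$\alpha$ is not an equation, include $r(t(v)) \gets \alpha(v)$. An equation in
$v$ is equivalent modulo $CET$ to truth, to $v = u$ for a ground term $u$, or
to falsehood. In these cases include the fact $r(t(v))$, the fact $r(t(u))$, or
nothing, respectively.
\item Write $\lnot \beta$ in disjunctive normal form over the atoms $r(x)$. For
each disjunct $L_1 \land ... \land L_k$ include $n(x) \gets \lnot n(x), L_1,
..., L_k$, where $n$ is one more new symbol.
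\end{itemize}
The definitions of the $q_l$ amount to $\Theta$. The definition of each $r$
equates it with its formula (2). The definition of $n$ says that $n$ is empty
and that $\forall x \beta(x)$ holds. So $comp(P')$ is an extension of $T$ by
explicit definitions.
\end{proof}

\section{Undecidability for Non-Rigid Programs}

Two solutions of one cell can represent the presence and the absence of an edge
between two components. However, components need not be definable, and most of
their elements may behave quite differently from those that witness the edge.
We get around this by adding auxiliary vertices to the graph. The same vertices
will be used in Section 5.

Let $H = (I, J, E)$ be a bipartite graph. The graph $G(H)$ is obtained by
adding the following vertices and edges, where $r = 1, 2$:
\begin{itemize}
\item left vertices $i_r^+$ and $i_r^-$, with $i_r^+$ joined to all of $J$;
\item for each of the five sets $Z = I, \{i_1^+\}, \{i_2^+\}, \{i_1^-\},
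\{i_2^-\}$, right vertices $j_r^Z$ joined to all of $Z$, called the {\em
selectors} of $Z$;
\item right vertices $k_r$;
\item finally, a left vertex $i_*$ and a right vertex $j_*$, each joined to
every vertex on the other side.
\end{itemize}
Thus the neighbours of $j_r^Z$ form the set $Z \cup \{i_*\}$, and the only
neighbour of $k_r$ is $i_*$.

Suppose we have a structure, a formula $\phi(x, y)$, possibly with parameters,
and an element $b_j$ for each right vertex $j$ of $G(H)$. Writing $\veebar$ for
exclusive or, put
$$\begin{array}{rcl}
\epsilon(x, y) & = & \phi(x, y) \veebar \phi(x, b_{k_1}), \\
X_Z & = & \{x : \phi(x, b_{j_r^Z}) \veebar \phi(x, b_{k_r})
\mbox{ for } r = 1, 2\}.
\end{array}$$
Let $Y$ be the set of those $y$ such that, for $r = 1, 2$, the formula
$\epsilon(x, y)$ holds for all $x \in X_{\{i_r^+\}}$ and for no $x \in
X_{\{i_r^-\}}$. We say that $\phi$ {\em codes} $H$ in the structure if there
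are surjections $i : X_I \to I$ and $j : Y \to J$ such that
$$\epsilon(x, y) \iff (i(x), j(y)) \in E \qquad (x \in X_I,\ y \in Y).$$

\begin{proposition}
\label{coding}
Let $T$ be a recursively axiomatised theory. If one formula $\phi$ codes every
bipartite graph in some model of $T$, for some values of its parameters, then
$T$ is $\Sigma_1$-complete.
\end{proposition}

\begin{proof}
The formulas defining $X_I$, $Y$ and $\epsilon$ do not depend on $H$. Their
parameters are those of $\phi$ and twelve of the $b_j$. Given an equality-free
sentence $\sigma$ about bipartite graphs, let $\sigma'$ say that for some
values of the parameters $X_I$ and $Y$ are nonempty and $(X_I, Y, \epsilon)$
satisfies $\sigma$. If $\sigma'$ has a model, then so does $\sigma$.
Conversely, if $H \models \sigma$, then $\sigma'$ holds in a model of $T$ in
which $H$ is coded, since the two surjections preserve equality-free formulas.
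So $\sigma$ is unsatisfiable if and only if $T \models \lnot \sigma'$, and (U1)
applies.
\end{proof}

\begin{proposition}
\label{graphs}
If $P$ is not rigid, then there is an atomic formula $\phi(x, y, \bar z)$ with
the following properties.
\begin{itemize}
\item[(a)] For every bipartite graph $G$ there is a model ${\cal M}_G$ of
$comp(P)$ with elements $a_i$, $b_j$ and a tuple $\bar d$, such that $\phi(a_i,
b_j, \bar d)$ holds if and only if $(i, j)$ is an edge.
\item[(b)] If $G = G(H)$, then $\phi(x, y, \bar d)$ codes $H$ in ${\cal M}_G$.
\end{itemize}
\end{proposition}

\begin{proof}
Let the cell of $W$ have two solutions $\lambda_0$ and $\lambda_1$ in a model
$\cal M$, whose tests have the values $\tau$. We may assume that some atom is
false in $\lambda_0$ and true in $\lambda_1$. Pick distinct $A, B \in W$, and
let $K$ be the complement of $A \cup B$. The arguments of the atom that lie in
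$A$ have a common predecessor $a$, and those in $B$ have a common predecessor
$b$. So the atom can be written as $\phi(a, b, \bar d)$ with $\bar d$ in $K$.
We suppress $\bar d$. For all $x \in A$ and $y \in B$ the atom $\phi(x, y)$ has
support $W$. Denote its value in $\lambda_e$ by $\lambda_e(x, y)$.

The algebra of ${\cal M}_G$ consists of $K$, a copy $A_i$ of $A$ for each left
vertex, and a copy $B_j$ of $B$ for each right vertex. Let $a_i$ and $b_j$ be
the copies of $a$ and $b$. Each $K \cup A_i \cup B_j$ is a copy of the algebra
of $\cal M$. Let $W_{ij}$ be the copy of $W$ in it. We assign truth values in
three steps.
\begin{enumerate}
\item An atom over $K \cup A_i \cup B_j$ whose support does not include
$W_{ij}$ gets the value of its original in $\cal M$.
\item The cell of $W_{ij}$ gets $\lambda_1$ if $(i, j)$ is an edge, and
$\lambda_0$ otherwise.
\item The remaining cells get their canonical solutions for $\tau$, in order of
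increasing size of support.
\end{enumerate}
The supports treated in the first step are closed under subsets and include all
proper subsets of each $W_{ij}$. Hence all atoms are correct for $\tau$. The
first step also covers all supports with at most one member, so the tests still
have the values $\tau$. Thus ${\cal M}_G \models comp(P)$, and (a) holds.

The atoms over $K \cup \bigcup_j B_j$ get their values in the first and third
steps only. By induction on the size of the support, exchanging two copies of
$B$ is an automorphism of this substructure. The same holds for the copies of
$A$. Consequently
$$\phi(x, b_j) \liff \phi(x, b_{j'}) \quad \mbox{if }
x \notin B_j \cup B_{j'} \cup {\textstyle\bigcup_i} A_i, \eqno(3)$$
$$\phi(a_i, y) \liff \phi(a_{i'}, y) \quad \mbox{if }
y \notin A_i \cup A_{i'} \cup {\textstyle\bigcup_j} B_j. \eqno(4)$$

Now let $G = G(H)$ and put
$$\Delta = \{x \in A : \lambda_0(x, b) \neq \lambda_1(x, b)\}.$$
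Note that $a \in \Delta$. Every element lies outside $B_{j_r^Z} \cup B_{k_r}$
for at least one $r$. So (3) gives $X_Z \subseteq \bigcup_i A_i$. The
neighbourhoods of $j_r^Z$ and $k_r$ differ exactly on $Z$. Hence $X_Z$ is the
union of the copies of $\Delta$ in the $A_i$ with $i \in Z$. For $x \in X_I$
define $i(x)$ by $x \in A_{i(x)}$. This maps $X_I$ onto $I$.

The description of $X_Z$ shows that $b_j \in Y$ for all $j \in J$. Conversely,
let $y \in Y$. For both values of $r$, the formula $\phi(a_{i_r^+}, y)$ is true
and $\phi(a_{i_r^-}, y)$ is false. By (4), $y$ lies in some $B_j$. For both
values of $r$ this $j$ must be adjacent to exactly one of $i_r^+$ and $i_r^-$,
which forces $j \in J$. Put $j(y) = j$. This maps $Y$ onto $J$.

Let $y_0 \in B$ be the original of $y$. Membership of $y$ in $Y$ says that
$$\lambda_1(x_0, y_0) \neq \lambda_0(x_0, b) \quad \mbox{and} \quad
\lambda_0(x_0, y_0) = \lambda_0(x_0, b) \qquad
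\mbox{for all } x_0 \in \Delta.$$
If $x \in X_I$ has the original $x_0$, then $\phi(x, b_{k_1})$ has the value
$\lambda_0(x_0, b)$. So $\epsilon(x, y)$ holds exactly when the cell of
$W_{i(x) j(y)}$ got $\lambda_1$. This proves (b).
\end{proof}

We next pass from arbitrary sentences to queries. A {\em monadic extension} of
$P$ is a program $P \cup C$, in the language of $P$ enlarged by unary predicate
symbols, such that all heads in $C$ use the new symbols. The bodies in $C$ are
unrestricted. In particular they may call $P$.

\begin{proposition}
\label{queries}
If $P$ is not rigid, then it has a monadic extension $P \cup C$ for which it is
undecidable, given a query $Q$, whether $comp(P \cup C) \models \lnot Q$.
\end{proposition}

\begin{proof}
A new predicate with the single clause $q(x) \gets q(x)$ is unconstrained.
Other new predicates can be defined by any existential equality-free formulas
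in one free variable. Suppose $bad$ is defined by clauses $bad(w) \gets L_1,
..., L_k$ in which $w$ does not occur in the body. Then $\exists w \lnot
bad(w)$ says that none of these bodies has a true instance. So we can make it
equivalent to any finite conjunction $F$ of sentences $\forall \bar x \psi$ and
$\forall x \exists \bar y \psi$, where $\psi$ is quantifier-free and
equality-free, and uses the predicates of $P$ and the unconstrained ones.

Take $\phi(x, y, z_1, ..., z_l)$ from Proposition~\ref{graphs} and the tiles
from (U2). The unconstrained predicates are $D_1, ..., D_l$ and {\em colours}
$c_{m,n,t}$, where $m, n$ are residues modulo 4 and $t$ is a tile. The sentence
$F$ first says that the $D_i$ are nonempty, and that the value of $\phi(x, y,
\bar z)$ is the same for all $\bar z \in D_1 \times ... \times D_l$. Call this
value $E(x, y)$. It has both an existential and a universal definition, so we
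may treat it as atomic in the rest of $F$.

Let $hor(x, y)$ say that $x$ and $y$ have colours of the form $c_{m,n,t}$ and
$c_{m+1,n,t'}$, and that $E(x, y)$ holds if $m + n$ is even, while $E(y, x)$
holds if $m + n$ is odd. Define $ver(x, y)$ in the same way with
$c_{m,n+1,t'}$. The rest of $F$ says that
\begin{itemize}
\item the colours are disjoint;
\item each coloured element has a $hor$-successor and a $ver$-successor;
\item $hor(x, y) \land ver(x, x') \land ver(y, y')$ implies $hor(x', y')$;
\item tiles match horizontally along $hor$ and vertically along $ver$.
\end{itemize}
This fixes $C$. Given a row $t_0, ..., t_k$, let $Q$ be the query with the
following literals: $\lnot bad(w)$, all $D_i(z_i)$, all $c_{m,0,t_m}(x_m)$ with
the first index reduced modulo 4, $\phi(x_m, x_{m+1}, \bar z)$ for even $m <
k$, and $\phi(x_{m+1}, x_m, \bar z)$ for odd $m < k$.

In a model of $comp(P \cup C) \cup \{Q\}$, extend $x_0, ..., x_k$ to an
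infinite $hor$-path and choose an infinite $ver$-path from each of its points.
The last two conditions in $F$ show that the colours of these elements give a
tiling that begins with the row. Conversely, suppose such a tiling exists. Let
$G$ be the grid on $\mathbb N \times \mathbb N$, with the points of even
coordinate sum on the left. In ${\cal M}_G$ put $D_i = \{d_i\}$, and colour
just the $a_i$ and $b_j$, according to their coordinates and tiles. This
expands to a model of $comp(P \cup C) \cup \{Q\}$. So (U2) applies.
\end{proof}

We can now state the classification.

\begin{theorem}
\label{main}
Let $P$ be a confined program with at most unary functional symbols. The
following are equivalent:
\begin{enumerate}
\item $comp(P)$ is decidable;
\item for every monadic extension $R$ of $P$ one can decide, given a query $Q$,
whether $comp(R) \models Q$ and whether $comp(R) \models \lnot Q$;
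\item $P$ is rigid;
\item $comp(P)$ is definitionally equivalent to the completion of a monadic
program.
\end{enumerate}
If these conditions fail, then $comp(P)$ is $\Sigma_1$-complete.
\end{theorem}

\begin{proof}
By Proposition~\ref{program}, 3 implies 4. Assume 4, with the monadic program
$P'$. For a monadic extension $R$, the theory $comp(R)$ consists of $comp(P)$
and the definitions of the new unary predicates. Replace the predicates of $P$
by their definitions in the language of $P'$. This turns any question about the
consequences of $comp(P)$ or $comp(R)$ into an instance of
Theorem~\ref{monadic}. So 4 implies 1 and 2. If 3 fails, then $comp(P)$ is
$\Sigma_1$-complete by Propositions \ref{coding} and \ref{graphs}, and 2 fails
by Proposition~\ref{queries}.
\end{proof}

\begin{corollary}
The confined programs with at most unary functional symbols and a decidable
completion form a recursively enumerable set. From a member of this set one can
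compute a monadic program as in Theorem~\ref{main}, and the definitions in both
directions. The set is not recursive, even among definite programs without
local variables.
\end{corollary}

\begin{proof}
A proposed definitional equivalence between two completions amounts to finitely
many sentences being provable from $CET$. So we can search for the monadic
program, the definitions and the proofs simultaneously.

Given a deterministic Turing machine, take a unary functional symbol for each
tape symbol and a binary predicate $p_q$ for each state. For an instruction
that in state $q$ reads $f$, writes $g$ and enters $q'$, include
$$p_q(x, f(y)) \gets p_{q'}(g(x), y)$$
if it moves right. If it moves left, include for every tape symbol $h$
$$p_q(h(x), f(y)) \gets p_{q'}(x, h(g(y))).$$
An atom $p_q(a, b)$ describes a configuration. The chains of predecessors of
$a$ and $b$ spell the two halves of the tape, which we pad arbitrarily if a
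chain is finite.

In a model of the completion every true atom is the head of a clause instance
with a true body, so it describes an immortal configuration. If there are no
such configurations, the completion just adds to $CET$ that all predicates are
empty, and it is decidable. Otherwise take two anonymous components $A$ and $B$
with infinite chains spelling the halves of an immortal configuration. Making
all atoms over $A \cup B$ false gives a model. The cell of $\{A, B\}$ has a
second solution, whose true atoms are those $p_q(a, b)$ with $a \in A$ and $b
\in B$ that describe immortal configurations. So the completion is undecidable.
The last assertion follows from (U3).
\end{proof}

\section{Undecidability for Definite Programs That Define an Order}

In this section $P$ is a definite program with no condition on its variables.
Functional symbols are still at most unary. We say that $\phi(x, y)$ has the
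{\em order property} if some model of $comp(P)$ has elements $u_n, v_n$ ($n \in
\mathbb N$) such that $\phi(u_m, v_n)$ is true for $m < n$ and false for $m >
n$. Assume that an existential positive formula $\phi(x, y)$ has this property.

Cells are no longer available, since an atom can depend on arbitrary
components. We use homomorphisms instead. By Ramsey's theorem and compactness
we may assume that the pairs $(u_n, v_n)$ form an indiscernible sequence in an
$\omega$-saturated model $\cal N$ of $comp(P)$. Put $a = u_0$, $a' = u_2$, $b =
v_3$ and $b' = v_1$. Then
$$(a, b), \quad (a, b'), \quad (a', b)$$
have the same type and satisfy $\phi$, whereas $\phi(a', b')$ is false. This
configuration is a failure of normality in the sense used for Horn classes in
\cite{palyutin}. Completions need not be preserved under products, but the
equality of the three types provides a substitute.

The algebra $N^3$ with coordinatewise operations satisfies $CET$. Let $\pi_1,
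\pi_2, \pi_3$ be its projections. Call a tuple of its elements {\em uniform} if
its three projections have the same type in $\cal N$. Define a structure $\cal
D$ on $N^3$ by making $p(\bar u)$ true when $\bar u$ is uniform and ${\cal N}
\models p(\pi_1 \bar u)$. The projections are homomorphisms from $\cal D$ to
$\cal N$. Put $\hat a = (a, a, a')$ and $\hat b = (b, b', b)$, and let $A$ and
$B$ be their components.

\begin{proposition}
\label{product}
Every true atom of $\cal D$ is the head of a clause instance whose body is true
in $\cal D$, and ${\cal D} \models \phi(\hat a, \hat b)$. The components $A$
and $B$ are distinct and anonymous. Further, $\pi_1 = \pi_2$ on $A$ and $\pi_1
= \pi_3$ on $B$.
\end{proposition}

\begin{proof}
Let $\bar u$ be uniform, and let an existential positive formula hold at $\pi_1
\bar u$. Choose witnesses for its quantifiers. By saturation they are the first
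projection of a tuple $\bar w$ such that $(\bar u, \bar w)$ is uniform. Every
atomic formula true at $\pi_1(\bar u, \bar w)$ is then true at $(\bar u, \bar
w)$ in $\cal D$. So the given formula holds at $\bar u$. Applying this to the
right-hand sides of the definitions and to $\phi$ proves the first sentence.

Since the functions are injective, two homomorphisms that agree at an element
agree at its predecessors, and so on its whole component. Now $\pi_1$ and
$\pi_2$ agree at $\hat a$ and at the constants, and they differ at $\hat b$.
Likewise $\pi_1$ and $\pi_3$ agree at $\hat b$ and at the constants, and they
differ at $\hat a$. The remaining assertions follow.
\end{proof}

Let $K$ be the union of the named components of $\cal D$, and let $R$ be the
complement of $K \cup A \cup B$. Fix $H = (I, J, E)$ and put $G = G(H)$. Form
an algebra from $K$, a copy $A_i$ of $A$ for each left vertex of $G$, a copy
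$B_j$ of $B$ for each right vertex, and a copy $R_e$ of $R$ for each edge. An
edge $e = (i, j)$ gives an embedding $\iota_e$ of the algebra of $\cal D$ with
image $K \cup A_i \cup B_j \cup R_e$. Let $a_i$ and $b_j$ be the copies of
$\hat a$ and $\hat b$.

Let $\cal M$ be the least model of the clauses of $P$ on this algebra that
makes every $\iota_e$ a homomorphism. A true atom of $\cal M$ either is derived
by a clause or is the image of a true atom of $\cal D$. By
Proposition~\ref{product}, in both cases it is the head of a clause instance
with a true body. So ${\cal M} \models comp(P)$.

Suppose $g$ is a homomorphism from the algebra of $\cal M$ to that of a model
of $P$, and every $g \iota_e$ preserves true atoms. Then so does $g$, because
the atoms with a true image are closed under the clauses. We use this
observation in both of the next proofs.

\begin{proposition}
\label{edges}
${\cal M} \models \phi(a_i, b_j)$ if and only if $(i, j)$ is an edge of $G$.
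\end{proposition}

\begin{proof}
If $e = (i, j)$ is an edge, apply $\iota_e$ to $\phi(\hat a, \hat b)$.
Otherwise define $g : {\cal M} \to {\cal N}$ by letting $g \iota_e$ be $\pi_3$
for edges at $i$, $\pi_2$ for edges at $j$, and $\pi_1$ for all other edges.
Every vertex lies on an edge, and by Proposition~\ref{product} these maps agree
where their domains overlap. So $g$ is a homomorphism. It takes $(a_i, b_j)$ to
$(a', b')$, where $\phi$ is false.
\end{proof}

\begin{proposition}
\label{definite}
The formula $\phi$ codes $H$ in $\cal M$.
\end{proposition}

\begin{proof}
The {\em carrier} $s(x)$ of an element is $\emptyset$, $\{i\}$, $\{j\}$ or
$\{i, j\}$, according as $x$ lies in $K$, $A_i$, $B_j$ or $R_{(i,j)}$. Call a
map from a set of vertices into $G$ {\em admissible} if it preserves sides and
edges. Sending all other vertices to $i_*$ and $j_*$ extends it to an
endomorphism $\rho$ of $G$. This induces an endomorphism of $\cal M$ with $\rho
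\iota_e = \iota_{\rho(e)}$. Hence for every admissible map $\rho$ on $s(x) \cup
s(y)$,
$$\phi(x, y) \mbox{ implies } \phi(\rho x, \rho y). \eqno(5)$$
Say that $x$ {\em represents} a left vertex $i \neq i_*$ if $i \in s(x)$ and,
for every right vertex $j$, the formula $\phi(x, b_j)$ holds exactly when $j$
is adjacent to $i$. Then $\epsilon(x, y)$ and $\phi(x, y)$ agree for all $y$.
By Proposition~\ref{edges}, $a_i$ represents $i$.

First, $X_Z$ is the set of elements that represent a vertex of $Z$. Such
elements clearly belong to $X_Z$. Conversely let $x \in X_Z$, and choose $r$
such that neither $j = j_r^Z$ nor $k = k_r$ is in $s(x)$. In this paragraph all
maps fix $s(x)$. The map $k \mapsto j$ is admissible, and exactly one of
$\phi(x, b_j)$ and $\phi(x, b_k)$ holds. By (5) it is the former. Hence $j
\mapsto k$ is not admissible, so $s(x)$ contains some $i \in Z$. If $j'$ is
adjacent to $i$, then $j \mapsto j'$ is admissible, and $\phi(x, b_{j'})$ is
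true. If not, then $j' \notin s(x)$ and $j' \mapsto k$ is admissible, so
$\phi(x, b_{j'})$ is false. Thus $x$ represents $i$. For $x \in X_I$ put $i(x)
= i$. This maps $X_I$ onto $I$.

Second, let $x \in X_I$, and let $x'$ be a copy of the same element of $\cal D$
whose carrier has the left vertex $i' \neq i_*$. Then $x'$ represents $i'$. To
see this, choose a selector $j_0$ of $I$ outside $s(x)$. If $j$ is adjacent to
$i'$, map $s(x)$ onto $s(x')$ and $j_0$ to $j$. By (5), $\phi(x', b_j)$ is
true. If $j$ is not adjacent to $i'$, map $s(x')$ onto $s(x)$ and $j$ to $k_1$.
By (5), $\phi(x', b_j)$ is false.

Third, we describe $Y$. It contains $b_j$ for all $j \in J$. Let $y \in Y$, and
choose $r$ with $i_r^+, i_r^- \notin s(y)$. We have $\phi(a_{i_r^+}, y)$ and
$\lnot \phi(a_{i_r^-}, y)$. So the map that fixes $s(y)$ and sends $i_r^+$ to
$i_r^-$ is not admissible. Thus $s(y)$ contains a right vertex $j$ adjacent to
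$i_r^+$ and not to $i_r^-$. Either $j \in J$ or $j$ is a selector of
$\{i_r^+\}$. In the latter case $s(y) \subseteq \{i_*, j\}$, so the same
argument applies to $3 - r$ and makes $j$ adjacent to $i_{3-r}^+$, which it is
not. Hence $j \in J$. Put $j(y) = j$. This maps $Y$ onto $J$.

Finally keep $y$, $r$ and $j$ as above, and let $x \in X_I$ and $i = i(x)$.
There are two cases.
\begin{itemize}
\item Suppose $(i, j) \in E$. Let $j'$ be a selector of $\{i_r^+\}$, and let
$x^+$ be the copy of $x$ with carrier $\{i_r^+\}$ or $\{i_r^+, j'\}$. It
represents $i_r^+$, so $\phi(x^+, y)$ holds. The carriers of $x^+$ and $y$ are
disjoint. The only edges between them are $(i_r^+, j)$ and possibly $(i_*,
j')$. So the map that takes $s(x^+)$ onto $s(x)$ and fixes $s(y)$ is
admissible. By (5), $\phi(x, y)$ is true.
\item Suppose $(i, j) \notin E$. A carrier with two vertices is an edge, so
$s(x)$ and $s(y)$ are disjoint. Let $x^-$ be the copy of $x$ with carrier
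$\{i_r^-\}$ or $\{i_r^-, j_*\}$. It represents $i_r^-$, so $\phi(x^-, y)$ is
false. An edge between $s(x)$ and $s(y)$ must have its right end in $s(x)$, and
$j_*$ is adjacent to every left vertex. So the map that takes $s(x)$ onto
$s(x^-)$ and fixes $s(y)$ is admissible. By (5), $\phi(x, y)$ is false.
\end{itemize}
Therefore $\epsilon(x, y)$ holds if and only if $(i(x), j(y)) \in E$.
\end{proof}

Since $H$ was arbitrary, Propositions \ref{coding} and \ref{definite} give the
second result.

\begin{theorem}
\label{order}
Let $P$ be a definite program with at most unary functional symbols. If an
existential positive formula $\phi(x, y)$ has the order property in a model of
$comp(P)$, then $comp(P)$ is $\Sigma_1$-complete.
\end{theorem}

\begin{corollary}
Let $P$ be a definite program with at most unary functional symbols. If its
least Herbrand model interprets some predicate as the order, or as the graph of
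addition, on the numerals $s^n(0)$, then $comp(P)$ is $\Sigma_1$-complete.
\end{corollary}

\begin{proof}
The least Herbrand model satisfies $comp(P)$. If $p$ is the predicate in
question, then the numerals witness the order property for $p(x, y)$ or for
$\exists z\, p(x, z, y)$, respectively.
\end{proof}

\section{Conclusion}

Neither (C1) nor (C2) can be omitted from Theorem~\ref{main}. In the language
without functional symbols, the completion of
$$e(x, x) \gets, \qquad e(x, y) \gets e(y, x), \qquad
e(x, z) \gets e(x, y), e(y, z)$$
is the theory of one equivalence relation, which is decidable \cite{janiczak}.
It is not definitionally equivalent to a monadic theory. Indeed, take a model
with infinitely many classes of size two. Given finitely many unary predicates,
two of these classes contain elements that satisfy the same ones. Exchanging
the two elements preserves the unary predicates but not $e$. This program
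violates only (C1). If its last clause is replaced by
$$n(x, y, z) \gets \lnot n(x, y, z), e(x, y), e(y, z), \lnot e(x, z),$$
then the completion says that $e$ is an equivalence relation and $n$ is empty,
and only (C2) is violated.

The first example also shows that, for definite programs with local variables,
decidability does not force monadicity. Theorem~\ref{order} gives a necessary
condition for the completion of such a program to be decidable. We do not know
an exact characterisation.

\end{document}
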